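# When trees nearly collide: A short proof of the Agrawal–Klein–Ravi theorem, running time included

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agrawal, Klein and Ravi's theorem concerns a graph with $m$ edges of nonnegative cost and a list of node pairs involving $k$ nodes. It says that a network joining every pair, of cost at most $2-2/k$ times the minimum, can be found in $O(m\log m)$ time. Here arithmetic has unit cost, and the time to read the pairs is counted separately. We give a short, self-contained proof of the whole statement.

The familiar short proofs give the ratio but not the time. We keep their counting step and dispense with their requirement that every edge bought be tight. Only the first collision of two trees is computed exactly. What that collision saves pays for all later inaccuracy, so the rest of the algorithm can run on linked lists. We also derive the approximate min-max equality for integer costs, and the extension to higher connectivity when edges may be duplicated.

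## 1 Introduction: On buying a network in a hurry

Imagine that you have a map of possible cable routes, a price for each, and a list of pairs of towns that must be joined. You know the standard recipe. Grow a tree around each listed town, merge trees as they collide, and let a tree rest whenever none of its towns has a partner outside it. At the end, discard the cables that no pair uses.

The trouble starts when you try to do this quickly. You need to know which collision comes next. But a tree may rest and wake many times, and each time it does, your forecast changes for every cable that leaves it.

Our advice is to stop forecasting after the first collision. From then on, buy a cable when you notice that its two trees have nearly met. This gives a short proof of the main theorem of Agrawal, Klein and Ravi [1], with no loss in the ratio.

Throughout, the graph is undirected and has $m$ edges with nonnegative costs. There are $p\ge1$ *site pairs*, each consisting of two distinct nodes joined by a path. The nodes in these pairs are the *sites*, and $k$ is their number. A *design* is a set of edges joining every pair. Running times are for a random-access machine with $O(\log m)$-bit indices, on which an arithmetic operation or comparison on costs takes one step.

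**Theorem 1.1** *A design of cost at most $2-2/k$ times the minimum can be found in $O(m\log m)$ time, plus $O(p)$ time to read the pairs.*

### Higher connectivity

Suppose that each pair asks for some number of edge-disjoint paths, between $1$ and $R$. Suppose also that we may buy several copies of an edge, paying for each.

**Theorem 1.2** *With duplicate edges allowed, a solution of cost at most $(2-2/k)\lceil\log_2(R+1)\rceil$ times the minimum can be found by $\lceil\log_2(R+1)\rceil$ calls to the algorithm of Theorem 1.1.*

### Packing cuts

A *requirement cut* is the set of edges leaving a node set that contains exactly one site of some pair.

**Theorem 1.3** *Let the costs $c(e)$ be integers. Let $\nu$ be the greatest length of a list of requirement cuts, repetitions allowed, in which each edge $e$ occurs at most $2c(e)$ times. Then the minimum cost of a design lies between $\nu/2$ and $(1-1/k)\nu$.*

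### What is simpler, and what is not

All three theorems are from [1]. Our proof needs none of that paper's nested supernodes, recursive path expansions or mergeable heaps.

If one asks only for the ratio in polynomial time, the simplest proofs we know are those of Goemans and Williamson [7] and Bar-Yehuda [3]. Our Lemma 5.1 is their counting argument, and we do not claim to improve on it. The simplification concerns Theorem 1.1 as stated, with the ratio and the time bound together, for which we know of no earlier complete proof. The step we believe to be new is Lemma 5.2, which makes it unnecessary to find the later collisions in their true order.

## 2 Related work

### 2.1 The performance guarantee

Goemans and Williamson [7] recast the algorithm of [1] as a primal-dual method, analyzed it by counting degrees in a forest, and implemented it in $O(n^2\log n)$ time on $n$ nodes. Bar-Yehuda [3] gave the local-ratio form of the argument. Ratios below $2$ have since been obtained by much longer arguments [2, 8]. For higher connectivity, Jain [10] obtained the ratio $2$ by iteratively rounding linear programs.

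### 2.2 The running time

The conference version of [1], which is the version we discuss, sketches its time bound in its Section 6.2. It keeps edges in different heaps according to whether they are being consumed from one end or from both. The sketch does not bound how often edges change heaps as trees rest and wake.

Klein [11] implemented the exact process in $O(n\sqrt m\log n)$ time. Eisenstat, Klein and Mathieu [5] reached $O(n\log n)$ for planar and minor-excluded graphs. For general graphs, Cole, Hariharan, Lewenstein and Porat [4] obtained $O(q(n+m)\log^2 n)$ time while adding $1/n^q$ to the ratio. Hegde, Indyk and Schmidt [9] gave a version for prize-collecting problems that loses nothing in the ratio and takes $O(dm\log n)$ time on $d$-bit inputs.

### 2.3 Ideas borrowed here

From [4] we take two ideas: accepting nearly tight edges, and re-examining an edge only after one end has consumed a fixed fraction of what remains of it. Rounding thresholds to powers of two, so that buckets can replace heaps, appears in work on range thresholding [15]. Our schedule of visits resembles a hierarchical timing wheel [14]. Mehlhorn [13] used a single shortest-path search from all sites for Steiner trees.

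The reduction in Section 3.2 is that of [1], which follows Goemans and Bertsimas [6]. The parity argument for Theorem 1.3 restates the bipartiteness argument of [1].

## 3 Background

We ignore isolated nodes, so the number $n$ of nodes satisfies $k\le n\le 2m$. The two sites of a pair are *mates*. For a function $f$ on edges, $f(M)$ denotes its sum over $M$.

### 3.1 The lower bound

A *packing* gives each requirement cut $A$ a weight $y_A\ge0$, so that the cuts containing an edge $e$ have total weight at most $c(e)$. Its *value* is $Y=\sum_A y_A$.

**Lemma 3.1** *If a multiset $M$ of edges has at least $r$ edges in every requirement cut, then $c(M)\ge rY$ for every packing.*

**Proof:** Counting with multiplicity, $c(M)\ge\sum_{e\in M}\sum_{A\ni e}y_A=\sum_A y_A|M\cap A|\ge rY$. □

Every design meets every requirement cut. Theorem 1.1 therefore follows if we can find, in the stated time, a design $N$ for which some packing satisfies

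$$c(N)\le(2-2/k)\,Y. \tag{1}$$

Sections 4–6 do this.

### 3.2 Arbitrary integral requirements

Theorem 1.2 also follows from (1). For each binary position $i$, take the pairs whose requirement has a $1$ in that position. If there are any, find a design $N_i$ and a packing of value $Y_i$ satisfying (1) for them, and buy $2^i$ copies of $N_i$. Together these copies give each pair the required number of edge-disjoint paths.

An optimal solution has at least $2^i$ edges in every requirement cut of the $i$th instance, so it costs at least $2^iY_i$. That instance has at most $k$ sites. Hence the copies of $N_i$ cost at most $2-2/k$ times the optimum, and there are $\lceil\log_2(R+1)\rceil$ positions.

## 4 The algorithm

### 4.1 Overview

We maintain a forest $H$ on all the nodes, initially without edges. Its components are *clusters*. A cluster is *active* if it contains exactly one site of some pair. Each edge has a *slack* $\sigma(e)$, initially $c(e)$. There are two moves.

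- **Buy** an edge between different clusters, adding it to $H$.
- **Grow** by $\varepsilon\ge0$, provided some cluster is active. For each active cluster, subtract $\varepsilon$ from the slack of every edge leaving it, and add $\varepsilon$ to the weight of the cut formed by those edges.

A *run* is any finite sequence of moves that keeps all slacks nonnegative and ends with no active cluster. Its output $N$ is the union of the paths in the final forest $H$ between mates.

Thus $N$ is a design. The weights form a packing because the slacks are nonnegative. Note that an edge may be bought while its slack is positive, and that its slack never changes afterwards.

### 4.2 The two phases

**First phase.** Repeat the following until some cluster contains two sites. Grow by the largest amount that keeps the slacks nonnegative, then buy an edge of slack zero leaving an active cluster.

Now let $b\ge0$ be the least number such that $H$, together with the edges of slack at most $b$, joins every pair. If $b=0$, finish by buying edges of slack zero. Otherwise choose the unit of cost so that

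$$b=4nk.$$

**Second phase.** Complete the run in any manner, buying only edges of slack less than $4$.

For example, one can buy such an edge whenever possible and grow by $1$ otherwise. Section 6 gives a faster way.

## 5 The proof

Suppose the $i$th growth move of a run has size $\varepsilon_i$ and is made with $a_i$ active clusters. Then $Y=\sum_i a_i\varepsilon_i$. Also $a_i\le k$, since each active cluster contains a site.

**Lemma 5.1** *For every run, with $\sigma$ denoting the final slacks,*

$$c(N)\le\Big(2-\frac2k\Big)Y+\sigma(N)-\frac2k\sum_i(k-a_i)\varepsilon_i. \tag{2}$$

**Proof:** Consider the clusters at the $i$th growth move. They are subtrees of the final forest $H$, so shrinking each to a point leaves a forest. Let $F$ be the subforest formed by the surviving edges of $N$ and their endpoints. It has an edge, since some pair is still separated.

Every edge of $F$ lies on a path in $F$ between two distinct clusters that contain mates, and both of these clusters are active. Hence every inactive point of $F$ has degree at least $2$. The sum of $\deg-2$ over a nonempty forest is at most $-2$. So the active points have total degree at most $2a_i-2$, and the move lowers the total slack of $N$ by at most $(2a_i-2)\varepsilon_i$.

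Over the whole run, the total slack of $N$ falls from $c(N)$ to $\sigma(N)$. Sum over $i$ and use $2a-2=(2-2/k)a-(2/k)(k-a)$. □

The last term of (2) is usually thrown away. We spend it on the slack of the edges we buy.

**Lemma 5.2** *Every run of the form described in Section 4.2 satisfies (1).*

**Proof:** If $b=0$, then $\sigma(N)=0$ and (2) suffices. Otherwise let $T$ be the total growth in the second phase. Throughout that phase two sites share a cluster, so $a_i\le k-1$. The term subtracted in (2) is therefore at least $2T/k$.

By the minimality of $b$, the second phase buys an edge whose slack at the start of that phase was at least $4nk$. This slack fell below $4$, at rate at most $2$, so $2T\ge4nk-4$. Since $N$ has at most $n-1$ edges,

$$\sigma(N)\le4(n-1)\le\frac{4nk-4}{k}\le\frac{2T}{k}.\qquad\square$$

This proves the ratio in Theorem 1.1. A different run proves the min-max theorem.

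**Proof of Theorem 1.3:** Giving weight $1/2$ to each entry in a list of cuts and applying Lemma 3.1 proves the lower bound.

For the upper bound, repeat the following while some cluster is active. Buy an edge of slack zero between clusters if there is one, and otherwise grow by $1/2$. All slacks remain multiples of $1/2$. To see that they stay nonnegative, it suffices to show that an edge between two active clusters has integer slack.

Let $g(v)$ be the total growth so far of clusters containing $v$, which is a multiple of $1/2$. An edge $uv$ between clusters has slack $c(uv)-g(u)-g(v)$. When it is bought, $g(u)+g(v)$ is an integer. Hence so is $g(u)-g(v)$, and this difference never changes afterwards. Thus $g$ is constant modulo $1$ on each cluster.

An active cluster contains a site that has been separated from a mate all along. At that site, $g$ equals the total growth $t$ so far. So if $u$ and $v$ lie in active clusters, then $g(u)+g(v)\equiv2t\equiv0\pmod1$, as required.

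Each growth move uses up at least $1/2$ of slack, so the process ends and is a run. List the cut of every active cluster at every growth move. The list has $2Y$ entries and contains each edge $e$ at most $2c(e)$ times, so $2Y\le\nu$. Since $\sigma(N)=0$, inequality (2) gives $c(N)\le(1-1/k)\nu$. □

## 6 Implementation issues

### 6.1 The routine parts

Regard the pairs as a graph on the sites, and keep only a spanning forest of it. This takes $O(p)$ time and leaves fewer than $k$ pairs. It changes neither the designs nor the requirement cuts.

The first phase is Dijkstra's algorithm started from all sites at once. Every cluster is an unreached single node or an active tree with one site. So the time at which an edge is due to reach slack zero changes only when one of its ends is first reached. One binary heap of edges gives $O(m\log m)$ time.

We find $b$ by binary search among the sorted slacks, with a linear-time connectivity test at each step.

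To extract $N$, root the trees of $H$ and number their nodes in preorder. For each subtree, compute bottom-up the least and greatest number of a mate of one of its sites. The edge above the subtree belongs to $N$ exactly when one of these numbers lies outside the subtree's interval. This takes linear time.

### 6.2 The second phase

Let the *time* $t$ be the total growth so far in this phase, and put $L=\lceil\log_2(nb)\rceil=O(\log m)$. Each cluster has a *clock*, which runs only while the cluster is active. It also has one list of edges, called a *tray*, for each *level* $j=0,\dots,L$.

An edge between clusters is either *filed* in two trays of the same level, one at each end, or waiting in a common *pile*. Initially all such edges are in the pile. We use two operations on trays.

- To *flush* a tray, move each of its edges from both its trays to the pile. All trays count as flushed at time $0$.
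- To *arm* a tray of level $j$, schedule a visit to it at the first multiple of $2^j$ after the present time, unless that visit is already scheduled.

The phase runs as follows.

1. While the pile is nonempty, remove an edge $e$ from it. Discard $e$ if its ends lie in one cluster. Otherwise:
   - **(a)** If $\sigma(e)<4$, buy $e$. The cluster with fewer nodes is absorbed by the other, with ties broken arbitrarily. Flush and discard the trays of the absorbed cluster. The survivor keeps its clock and trays, and all its trays are armed.
   - **(b)** If $\sigma(e)\ge4$, file $e$ at the largest level $j\le L$ with $4\cdot2^j\le\sigma(e)$, and arm both its trays.
2. If no cluster is active, stop. Otherwise grow until the time of the earliest scheduled visit.
3. Visit each tray that is now due. If its level is $j$ and its cluster's clock has advanced by at least $2^j$ since its last flush, flush it. Otherwise, arm it again if its cluster is active. When all these visits are done, return to step 1.

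**Lemma 6.1** *This procedure keeps all slacks nonnegative and stops before time $2^L$.*

**Proof:** At step 2, every nonempty tray of an active cluster has a visit scheduled. To see this, consider the most recent filing into the tray, merger of its cluster, or visit to it. The first two kinds of event arm the tray. If the event was a visit, it did not flush the tray and it found the cluster active, so it armed the tray too. Since an active cluster has an edge leaving it, step 2 is well defined.

Now consider an edge during one stay at level $j$, and either of its two trays. Between the filing and the latest visit during the stay, if there was one, that tray's clock advanced by less than $2^j$. Otherwise the visit would have flushed the tray. Since that visit, or since the filing if there was none, the clock has advanced by at most $2^j$, because once it runs, a visit follows within time $2^j$.

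Each end therefore consumes at most $2\cdot2^j$ during the stay. The edge had slack at least $4\cdot2^j$ when filed, so its slack stays nonnegative.

Finally, each pair began the phase joined by a path of total slack at most $(n-1)b$. While the pair is separated, this path loses slack at rate at least $1$. Hence $t\le(n-1)b<2^L$ always. Each growth move raises $t$ by at least $1$, so the procedure stops. □

The procedure is thus a valid second phase, and Lemma 5.2 applies to it.

**Lemma 6.2** *There are $O(m\log m)$ filings and visits.*

**Proof:** The pair of trays used by an edge changes only when its level drops or one of its ends is absorbed. The first happens at most $L$ times. The second happens at most $2\log_2n$ times, since absorption at least doubles the size of a node's cluster.

While the pair of trays stays the same, the edge is refiled only after a flush in step 3. Trays of level $L$ are never visited, by Lemma 6.1. At a level $j<L$, the edge starts with slack below $8\cdot2^j$, and it loses at least $2^j$ between successive flushes of the same tray. After five flushes of either tray it must leave the level. So each edge is filed $O(\log m)$ times.

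Step 1 issues two requests to arm per filing and $L+1$ per purchase, which is $O(m\log m)$ in all. After such a request, a tray is visited at most twice before its next request from step 1. Indeed, if the first visit arms it again, its cluster is active. Unless a merger intervenes, the cluster stays active for the next $2^j$ units of time. The second visit then flushes the tray and does not arm it. □

It remains to account for the bookkeeping. All lists are doubly linked.

*Clocks and slacks.* A clock is read in constant time from its reading at the cluster's last merger (or at time $0$), the time since then, and whether the cluster is active. A filed edge records the readings of its two clocks. When it returns to the pile, we subtract both advances from its slack. Its new level is found by counting down from the old one, which costs $O(L)$ per edge over the whole phase.

*Mergers.* Each cluster stores its nodes and the number of pairs it separates. At a merger we scan the absorbed nodes and their pairs, to relabel the nodes and update this number. Each node is scanned at most $\log_2n$ times. Creating and discarding trays costs $O(nL)$ in all.

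*The schedule.* All pending visits of level $j$ are due at the next multiple of $2^j$, so one list per level suffices. The lowest nonempty list is always due first. Step 3 begins by detaching the lowest nonempty list for as long as that list is due. We record the nonempty levels in a vector of $L+1=O(\log m)$ bits. Its lowest set bit is found by a constant number of lookups in a precomputed table of size $O(m)$.

The second phase therefore takes $O(m\log m)$ time. This completes the proofs of Theorems 1.1 and 1.2.

## 7 Remarks

Some exact computation is unavoidable. When $k=2$ the ratio is $1$, so the algorithm must find a shortest path. The proof shows that one shortest-path search is all the exactness needed for any $k$. After it, at most $k-1$ clusters are active, and the gap between $2-2/(k-1)$ and $2-2/k$ covers the remaining errors.

We have treated edge costs only. The extension to node costs mentioned in [1] is not claimed here. That problem is at least as hard to approximate as set cover; see [12].
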